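\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\TB}{\mathcal{T}_B}
\newcommand{\Fam}{\mathcal{T}_\beta^{\mathcal{F}}}

\title{A Short Proof that Robust Stochastic Operators Preserve Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Lu, Squillante and Wu states that their robust stochastic operators for reinforcement learning are almost surely optimality-preserving and gap-increasing. We prove this theorem by summing one inequality along a fixed optimal policy. The penalty terms cancel in expectation, so there is no need to construct a limit and then identify it. The same computation shows that the value errors have a finite expected sum, with a bound that does not depend on the distributions of the penalty coefficients.
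\end{abstract}

\section{Introduction}

Value-based reinforcement learning (RL) improves an action-value function by applying an operator repeatedly, and then acts greedily on the result. When the best action is only slightly better than its competitors, a small error in the values can change the decision. The role of this margin, the action gap, was quantified by Farahmand~\cite{Fara}.

Bellemare et al.~\cite{Bell} showed that the gap can be widened without losing optimality. The Bellman update of each action may be lowered by up to $\alpha$ times that action's current gap, for a fixed $\alpha<1$. Lu, Squillante and Wu~\cite{LSW} replaced $\alpha$ by independent nonnegative random variables (r.v.s) $\beta_k$ of mean at most one. Their main result \cite[Theorem~3.1]{LSW} is that these robust stochastic operators still preserve optimality and increase the gap, almost surely (a.s.).

The proofs in both papers have two stages. The first follows the changing greedy action to show that the state values $V_k$ are monotone up to a geometric error, and hence converge. The second identifies the limit by deriving Bellman inequalities for $\limsup_k Q_k$. In \cite{Bell} this stage ends with a division by $1-\alpha$. With random coefficients it is more delicate: a realization of $\beta_k$ can exceed one, and $\limsup_k Q_k$ can equal $-\infty$. The argument in \cite{LSW} goes through convergence in probability and events that occur infinitely often, in one of which $\beta_k$ is replaced by its mean.

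We give a proof that needs neither stage. We fix an optimal policy and track the value error together with the gap of the optimal action. This gap is subtracted from the value error at one step and returned, multiplied by $\beta_k$, at the next. Since $\E\beta_k\le1$, it drops out when the expected errors are summed. The errors are therefore summable, and so they tend to zero a.s.

Several earlier analyses are related to ours. Azar et al.~\cite{DPP} treat the exact recursion with coefficient one, and Kozuno et al.~\cite{Koz} treat any constant coefficient in $[0,1]$. Neither result covers random coefficients or operators specified only by inequalities. Closest to our one-step inequality is the work of Zhang et al.~\cite[Theorem~1]{Zhang}, who bound the performance loss of advantage learning using the same gaps of the optimal action. These gaps remain as error terms in their bound, whereas here they cancel. Telescoping a potential against a fixed optimal policy is a standard device for online decision processes and natural policy gradient~\cite{EKM,AKLM}. The potential there is a Kullback--Leibler divergence, of which our gap is a zero-temperature analogue; see \cite{Munch} for the link with advantage learning. Shifting the iterates to handle an arbitrary initialization is also a known device, used for example in~\cite{LLW}. Our contribution is the observation that this cancellation proves the stochastic theorem directly. No result from these papers is used in the proofs.

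\section{Preliminaries}

The setting is that of \cite{LSW}. A Markov decision process $(\X,\A,\mathbb{P},R,\gamma)$ has discrete (finite or countable) state and action sets, a transition kernel $\mathbb{P}$, a bounded reward $R$, and a discount factor $\gamma\in[0,1)$. Write $\mathbb{Q}$ for the bounded real functions on $\X\times\A$ and $\|\cdot\|$ for the supremum norm. Inequalities between functions are pointwise. Each $Q\in\mathbb{Q}$ has a state value $V(x):=\max_aQ(x,a)$, and $V_k$ and $V^*$ are obtained from $Q_k$ and $Q^*$ in the same way. As in \cite{LSW}, maxima over actions are taken to be attained, which is automatic when $\A$ is finite.

The Bellman operator is
\begin{equation}\label{eq:bellman}
\TB Q(x,a):=R(x,a)+\gamma\sum_{x'}\mathbb{P}(x'|x,a)\,V(x'),
\end{equation}
and the optimal action-value function $Q^*\in\mathbb{Q}$ is its unique fixed point~\cite{BT}. We fix a policy $\pi^*$ with $Q^*(x,\pi^*(x))=V^*(x)$ for all $x$, and denote its transition operator by
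\[
Pf(x):=\sum_{x'}\mathbb{P}(x'|x,\pi^*(x))\,f(x').
\]
Subtracting $Q^*=\TB Q^*$ from \eqref{eq:bellman} at the action $\pi^*(x)$ gives
\begin{equation}\label{eq:along}
\TB Q(x,\pi^*(x))=V^*(x)-\gamma P(V^*-V)(x).
\end{equation}

\section{Robust Stochastic Operators}

Let $\beta_0,\beta_1,\dots$ be independent nonnegative r.v.s with $\E\beta_k\le1$. Their distributions may differ, and we do not need the restriction on their supports made in \cite{LSW}. The robust stochastic operators are
\begin{equation}\label{eq:rso}
\T_{\beta_k}Q(x,a):=\TB Q(x,a)-\beta_k\bigl(V(x)-Q(x,a)\bigr).
\end{equation}
More generally, consider random operators $\T_k$ on $\mathbb{Q}$ whose iterates $Q_{k+1}:=\T_kQ_k$, from any fixed $Q_0\in\mathbb{Q}$, satisfy
\begin{equation}\label{eq:sandwich}
\TB Q_k(x,a)-\beta_k\bigl(V_k(x)-Q_k(x,a)\bigr)\le Q_{k+1}(x,a)\le\TB Q_k(x,a)
\end{equation}
for all $k$, $x$ and $a$.

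The family in \cite{LSW} is defined by \eqref{eq:sandwich} together with the requirement that its members have the form \eqref{eq:rso}. For such operators $Q_k$ is a function of $\beta_0,\dots,\beta_{k-1}$, so $\beta_k$ is independent of $Q_k$. We retain only this consequence, and let $\Fam$ consist of all sequences satisfying \eqref{eq:sandwich} for some $\{\beta_k\}$ as above, with each $\beta_k$ independent of $Q_k$. It contains the family of \cite{LSW} and the deterministic family of \cite{Bell}. It also allows any rule that selects a value in the interval \eqref{eq:sandwich} using $\beta_0,\dots,\beta_k$ and independent auxiliary randomness.

The two properties of interest are defined in \cite{LSW} as follows.

\begin{definition}\label{def:opt}
The sequence $\{\T_k\}$ is \emph{optimality-preserving in a stochastic sense} if, for every $Q_0\in\mathbb{Q}$ and $x\in\X$, the values $V_k(x)$ converge a.s.\ to a constant $\hat V(x)$, and $\limsup_kQ_k(x,a)<\hat V(x)$ a.s.\ for every $a$ with $Q^*(x,a)<V^*(x)$.
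\end{definition}

\begin{definition}\label{def:gap}
The sequence $\{\T_k\}$ is \emph{gap-increasing in a stochastic sense} if, for every $Q_0\in\mathbb{Q}$, $x\in\X$ and $a\in\A$,
\[
\liminf_{k\to\infty}\,[V_k(x)-Q_k(x,a)]\ge V^*(x)-Q^*(x,a)\quad\text{a.s.}
\]
\end{definition}

The first assertion below is the main theorem of \cite{LSW}. The error bound is a by-product of our proof, which is given in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
The sequence $\{\T_{\beta_k}\}$, and every other sequence in $\Fam$, is optimality-preserving and gap-increasing in a stochastic sense, with $\hat V=V^*$. Moreover, for every $x\in\X$,
\begin{equation}\label{eq:total}
\E\sum_{k=0}^\infty|V_k(x)-V^*(x)|\le\frac{3\,\|Q_0-Q^*\|}{1-\gamma}.
\end{equation}
\end{theorem}

The bound is sharp up to the factor $3$. Indeed, the Bellman operator started at $Q_0=Q^*+1$ has total error $1/(1-\gamma)$. The bound also holds when the action values diverge. For instance, $\beta_k\equiv1$ and $Q_0=Q^*$ give
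\[
Q_k(x,a)=V^*(x)-(k+1)\bigl(V^*(x)-Q^*(x,a)\bigr),
\]
which tends to $-\infty$ at every suboptimal action. This case needs no separate treatment, because we never apply an operator to a limit of the $Q_k$.

One could also take the inequalities \eqref{eq:sandwich} alone as the definition of the family. That reading admits operators which look ahead at coefficients not yet used. The two properties hold for these operators as well.

\begin{theorem}\label{thm:ahead}
Every sequence $\{\T_k\}$ satisfying \eqref{eq:sandwich} is optimality-preserving and gap-increasing in a stochastic sense, with $\hat V=V^*$, however it depends on the whole sequence $\{\beta_k\}$.
\end{theorem}

Appendix~\ref{app:ahead} proves this by applying the same one-step inequality on each sample path. It combines the monotonicity idea of \cite{Bell,LSW} with Fatou's lemma, and it is not needed for Theorem~\ref{thm:main}.

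\section{Conclusions}

The theorem of Lu, Squillante and Wu follows from a telescoping sum. The upper inequality in \eqref{eq:sandwich} keeps the iterates below $Q^*$ up to a geometric term. The lower inequality is needed at only one optimal action per state, where the condition $\E\beta_k\le1$ makes the penalties cancel. The argument replaces the separate proofs of convergence and of the identity of the limit with a single explicit estimate.

\appendix

\section{Proofs of Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a constant $c\ge\|Q_0-Q^*\|$. Since $Q_{k+1}\le\TB Q_k$ and $\TB Q^*=Q^*$, induction gives
\begin{equation}\label{eq:upper}
Q_k\le Q^*+c\gamma^k .
\end{equation}
Hence both of the functions
\[
e_k(x):=V^*(x)+c\gamma^k-V_k(x),\qquad g_k(x):=V_k(x)-Q_k(x,\pi^*(x))
\]
are nonnegative. Their sum is $V^*(x)+c\gamma^k-Q_k(x,\pi^*(x))$, so $e_0+g_0\le2c$. By \eqref{eq:along}, we have $\TB Q_k(x,\pi^*(x))=V^*(x)+c\gamma^{k+1}-\gamma Pe_k(x)$. The lower inequality in \eqref{eq:sandwich} at $a=\pi^*(x)$ therefore reads
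\begin{equation}\label{eq:key}
e_{k+1}+g_{k+1}\le\gamma Pe_k+\beta_kg_k .
\end{equation}

Take expectations. As $\beta_k$ is independent of $g_k$ and has mean at most one,
\[
\E e_{k+1}+\E g_{k+1}\le\gamma P\,\E e_k+\E g_k .
\]
In particular, by induction, each $\E e_k$ and each $\E g_k$ is a bounded function on $\X$. Sum over $k<n$ and cancel the terms $\E g_k$ common to both sides. For $S_n:=\sum_{k=0}^n\E e_k$ this yields
\[
S_n\le e_0+g_0+\gamma PS_n\le2c+\gamma\|S_n\|,
\qquad\text{so}\qquad
\|S_n\|\le\frac{2c}{1-\gamma}.
\]
Since $|V_k-V^*|\le e_k+c\gamma^k$, monotone convergence with $c=\|Q_0-Q^*\|$ gives \eqref{eq:total}.

The series in \eqref{eq:total} is thus finite a.s., and so $V_k(x)\to V^*(x)$ a.s. By \eqref{eq:upper}, also $\limsup_kQ_k(x,a)\le Q^*(x,a)$. These two facts give the properties in Definitions~\ref{def:opt} and~\ref{def:gap}, with $\hat V=V^*$. \qed

\subsection{Proof of Theorem~\ref{thm:ahead}}\label{app:ahead}

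Inequalities \eqref{eq:upper} and \eqref{eq:key} used only \eqref{eq:sandwich}, so it suffices to show that $e_k\to0$ pointwise, a.s. Put $M_{n,k}:=\prod_{j=n}^{k-1}\beta_j$ for $k\ge n$. Independence gives $\E M_{n,k}\le1$. By Fatou's lemma, almost every sample path satisfies $\liminf_kM_{n,k}<\infty$ for all $n$. Fix such a path.

Take $c\ge\|Q_0-Q^*\|$ large enough that
\begin{equation}\label{eq:sub}
Q_k\le\TB Q_k+(1-\gamma)c\gamma^k
\end{equation}
holds for $k=0$. Suppose it holds for some $k$, and let $b$ maximize $Q_k(x,\cdot)$. The penalty in \eqref{eq:sandwich} vanishes at $b$, so
\[
V_{k+1}(x)\ge\TB Q_k(x,b)\ge V_k(x)-(1-\gamma)c\gamma^k .
\]
This says that $e_{k+1}\le e_k$. It also gives $Q_{k+1}\le\TB Q_k\le\TB Q_{k+1}+(1-\gamma)c\gamma^{k+1}$, which is \eqref{eq:sub} for $k+1$. Thus $e_k$ decreases to a bounded function $e\ge0$, and $Pe_k\to Pe$ pointwise by bounded convergence.

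Suppose that $e(x)>\gamma Pe(x)$ at some state $x$. By \eqref{eq:key}, there are $\delta>0$ and $n$ such that
\[
g_{k+1}(x)+\delta\le\beta_kg_k(x)\qquad\text{for all }k\ge n.
\]
This forces $\beta_k>0$ for $k\ge n$. Dividing by $M_{n,k+1}$ and summing gives $\delta\sum_{k>n}1/M_{n,k}\le g_n(x)$. Hence $M_{n,k}\to\infty$, contrary to the choice of path. It follows that $0\le e\le\gamma Pe\le\gamma\|e\|$, and so $e=0$. \qed

\end{document}
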